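\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Heavy-ball Algorithms Escape Nonsmooth Saddle Points without Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomly initialized heavy-ball method is known to avoid the strict saddle points of $\mathcal C^2$ functions. For nonsmooth functions, the known guarantees require either proximal subproblems or fresh noise at every iteration. Is momentum enough? We show that it is. With an explicit schedule of stepsizes and inertial parameters, the heavy-ball subgradient method avoids all smooth strict saddles and all nondegenerate nonsmooth ones, from almost every pair of starting points. Consequently, for almost every linear perturbation of a Clarke regular semi-algebraic function, almost every bounded run converges to a strict local minimizer. The iteration is discontinuous near a nonsmooth saddle, so the stable manifold theorem does not apply. We use instead that the method contracts phase-space volume at an exactly known rate, and we show that convergence to a saddle would require a faster one.
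\end{abstract}

\section{Introduction}
The subject of this paper is the problem
\begin{equation}
\textrm{minimize}_{x\in\R^N}\ f(x),
\end{equation}
where $f$ is locally Lipschitz and may be both nonconvex and nonsmooth. A typical example is the robust phase retrieval loss $\sum_i|\ip{a_i}{x}^2-b_i|$. We ask whether random starting points alone keep the heavy-ball method from converging to saddle points of $f$.

\subsection{Heavy-ball Algorithms}
With subgradients in place of gradients, the Heavy-Ball Gradient Descent (HBGD) of \cite{polyak} reads
\begin{equation}\label{hb}
x^{k+1}=x^k-\gamma_kg^k+\beta_k(x^k-x^{k-1}),\qquad g^k\in\partial f(x^k),\quad k\ge1.
\end{equation}
Its convergence to critical points was studied in \cite{zavriev,ochs} for smooth nonconvex functions. Stationarity guarantees for nonsmooth functions are given in \cite{mai,rusz}.

Our starting point is the main theorem of Sun et al.\ \cite{sun}. There $f$ is coercive and $\mathcal C^2$ with $\|\nabla^2f\|\le L$, and it is semi-algebraic or has isolated critical points. The parameters are constant, with $0<\beta<1$ and $0<\gamma<2(1-\beta)/L$. They prove that for almost every $(x^0,x^1)$ the iterates converge to a critical point which is not a strict saddle. They call the limit a local minimizer, but this needs a further hypothesis (Section \ref{sec:sharp}). Avoidance of strict saddles by HBGD was proved earlier by O'Neill and Wright \cite{oneill}. Josz, Lai and Li \cite{josz} later dispensed with the global Lipschitz constant. All these avoidance results need second derivatives.

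\subsection{Escaping Smooth and Nonsmooth Saddle Points}
For smooth functions the standard tool is the center-stable manifold theorem \cite{lee}. A recent version allows time-varying iterations \cite{musat}.

For nonsmooth functions, Davis and Drusvyatskiy \cite{dd} introduced active strict saddles, building on \cite{lewis,dil}. They showed that these are the only saddles of a generic weakly convex semi-algebraic function, and that randomly initialized proximal methods avoid them. Those methods solve a subproblem at each step, which makes the iteration smooth near the saddle.

The closest results for methods that only evaluate subgradients are due to Davis, Drusvyatskiy and Jiang \cite{ddj} and to Bianchi, Hachem and Schechtman \cite{bhs}. They prove that the subgradient method avoids active strict saddles when suitable noise is present at every iteration. The recent papers \cite{qiu,lihu} also concern stochastic iterations. To our knowledge, no such guarantee was known for a subgradient method whose only randomness is its initialization.

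\subsection{Difficulty in Analyzing Nonsmooth Iterations}
Near a nonsmooth saddle the subgradients jump and do not tend to zero. The oscillation across the kink exerts a small but discontinuous force on the unstable coordinates. Hence there is no evident reason for the trapped points to lie on a hypersurface.

We only estimate their volume. After $k$ steps, HBGD has multiplied volume in position--velocity space by exactly $B_k^N$, where $B_k\to0$ does not depend on $f$. We show that a run converging to a nondegenerate critical point obeys the following bounds, up to an arbitrarily small loss in the exponents.
\begin{center}
\begin{tabular}{lccc}
direction & position & velocity & area\\\hline
across the kink & $B_k^{2/3}$ & $B_k^{1/3}$ & $B_k$\\
positive curvature & $B_k^{1/2}$ & $B_k^{1/2}$ & $B_k$\\
negative curvature & $B_k^{2/3}$ & $B_k^{2/3}$ & $B_k^{4/3}$
\end{tabular}
\end{center}
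At a minimizer there is just enough room. One direction of negative curvature leaves too little room for a set of positive measure.

Several ingredients are known. Exact volume contraction is a basic property of conformal Hamiltonian systems and of the heavy-ball method \cite{mclachlan,franca}. Energies with a cross term are classical \cite{haraux}. The exponents in the first two rows are known for the damped differential equation on $|x|$ and on $x^2$ \cite{aad,adr}. What we add is a proof of all three bounds for the discrete method at a curved nonsmooth saddle, and their comparison with the volume.

\subsection{Contribution}
We remove differentiability from the avoidance theorem for HBGD (Theorem \ref{avoid}). We prove convergence of the iterates for a class that contains every semi-algebraic function covered by \cite{sun} (Theorem \ref{conv}). For generic Clarke regular semi-algebraic functions the limit is a strict local minimizer, and we give rates (Theorem \ref{generic}). Neither genericity nor regularity can be dropped (Proposition \ref{sharp}). The algorithm uses one subgradient per step and needs no Lipschitz or curvature constant.

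\section{Preliminaries}
We write $\mu$ for Lebesgue measure and $\partial f$ for the Clarke subdifferential. The set $\partial f(x)$ is the convex hull of the limits of gradients at points tending to $x$, and any null set of points may be ignored \cite[Theorem 2.5.1]{clarke}. A point is \emph{critical} if $0\in\partial f(x)$.

The function $f$ is \emph{Clarke regular} if its directional derivatives exist and $f'(x;d)=\max_{g\in\partial f(x)}\ip gd$. It is \emph{weakly convex} on a convex set if $f+\frac\rho2\|\cdot\|^2$ is convex there for some $\rho$. Functions that are weakly convex on every ball are Clarke regular, and they include all $\mathcal C^2$ functions.

For a $\mathcal C^3$ submanifold $M\subset\R^N$, let $P_y$ be the orthogonal projector onto its tangent space at $y$, and let $\nabla_Mf$ be the gradient of $f|_M$. The nearest-point projection $\pi$ onto $M$ is $\mathcal C^2$ near each point of $M$.

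\begin{definition}[Nondegenerate Critical Point]\label{nondeg}
A critical point $x^*$ is nondegenerate if it lies on a $\mathcal C^3$ submanifold $M$, of any dimension from $0$ to $N$, with the following properties. The restriction $f|_M$ is $\mathcal C^3$, $\nabla_Mf(x^*)=0$, and the Hessian $H$ of $f|_M$ at $x^*$ is invertible. Moreover, there are $c,C>0$ such that, for $x$ near $x^*$, $y=\pi(x)$ and $g\in\partial f(x)$,
\begin{align}
f(x)-f(y)&\ge c\|x-y\|,\tag{A1}\\
\ip g{x-y}&\ge f(x)-f(y)-o(1)\|x-y\|\quad\text{as }x\to x^*,\tag{A2}\\
\|P_yg-\nabla_Mf(y)\|&\le C\|x-y\|.\tag{A3}
\end{align}
The index of $x^*$ is the number of negative eigenvalues of $H$.
\end{definition}

Conditions of this kind on the ``active manifold'' $M$ are the ones used in \cite{ddj,bhs}. Condition (A2) is automatic for weakly convex functions. By (A1), a point of index $0$ is a strict local minimizer. The origin has index $1$ for $|x_1|+x_2^2-x_3^2$.

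\begin{definition}[Strict Saddle]
The set $\chi_f^*$ consists of
\begin{enumerate}
\item the critical points $x^*$ near which $f$ is $\mathcal C^2$ and $\lambda_{\min}(\nabla^2f(x^*))<0$;
\item the nondegenerate critical points of positive index.
\end{enumerate}
\end{definition}

We use the standard properties of semi-algebraic sets: monotonicity, uniform finiteness, dimension and curve selection \cite{vdd}. We also use the {\L}ojasiewicz inequality \cite{kurdyka}: if $f$ is $\mathcal C^1$ and semi-algebraic near $\bar x$, then $|f(x)-f(\bar x)|^\theta\le C\|\nabla f(x)\|^2$ near $\bar x$ for some $\theta\in(1,2)$. The next result is the projection formula for Verdier stratifications.

\begin{lemma}[\cite{bhs,ddj}]\label{strat}
Let $f$ be locally Lipschitz and semi-algebraic. Then $\R^N$ has a finite partition into semi-algebraic $\mathcal C^3$ manifolds, called strata, on each of which $f$ is $\mathcal C^3$, with the following property. Every point of a stratum $M$ has a neighborhood $O$ and a constant $C$ such that
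$$\|P_yg-\nabla_Mf(y)\|\le C\|x-y\|\qquad(y\in M\cap O,\ x\in O,\ g\in\partial f(x)).$$
\end{lemma}

Our last tool is elementary.

\begin{lemma}\label{seq}
Let $0<\lambda\le1$, $K>0$ and $c>\lambda K$. Suppose that $V_k\to0$, that $D_k,e_k\ge0$, that $\sum k^\lambda e_k<\infty$, and that for large $k$
$$V_k\le V_{k-1}-cD_k/k+e_k,\qquad V_k\le KD_k.$$
Then $V_k=O(k^{-\lambda})$ and $\sum k^{\lambda-1}D_k<\infty$.
\end{lemma}
\begin{proof}
Let $t_k=\sum_{j>k}e_j$. Then $t_k=O(k^{-\lambda})$ and $\sum k^{\lambda-1}t_k<\infty$. The sequence $Y_k=V_k+t_k$ eventually decreases to $0$, so it is eventually nonnegative. For large $k$,
$$(k+1)^\lambda Y_k-k^\lambda Y_{k-1}\le k^{\lambda-1}(\lambda Y_k-cD_k)\le k^{\lambda-1}\big(\lambda t_k-(c-\lambda K)D_k\big).$$
Summation gives both claims.
\end{proof}

\section{Main Results}
We run \eqref{hb} with
\begin{equation}\label{sched}
\gamma_k=\gamma\,\frac{\log\log(k+2)}{k^2},\qquad\beta_k=\frac k{k+\alpha},
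\end{equation}
where $\gamma>0$ is arbitrary. The effective stepsize $\gamma_k/(1-\beta_k)$ is slightly larger than the classical order $1/k$. The subgradients may be chosen by any rule.

\begin{assumption}\label{ass}
The function $f:\R^N\to\R$ is locally Lipschitz, and one of the following holds.
\begin{enumerate}
\item[(i)] $f$ is weakly convex on every ball, and $1<\alpha\le\frac52$.
\item[(ii)] $f$ is semi-algebraic, and $1<\alpha\le1+\frac1{N+1}$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{avoid}
Under Assumption \ref{ass}, HBGD with the parameters \eqref{sched} satisfies
$$\mu\{(x^0,x^1):\lim_kx^k\in\chi_f^*\}=0.$$
\end{theorem}

The constant parameters of \cite{sun} cannot be kept in the nonsmooth setting. With a constant stepsize, convergence forces $g^k\to0$. If $\dim M<N$, then (A1) and (A2) give $\|g\|\ge c/2$ near $x^*$ outside the null set $M$. By the argument of Lemma \ref{basic}(a) below, almost no run would then converge to $x^*$, even if $x^*$ is a minimizer.

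Theorem \ref{avoid} does not assert that the limit exists. The next theorem does.

\begin{theorem}\label{conv}
Let Assumption \ref{ass} hold. Suppose that each critical point either is nondegenerate or has a neighborhood on which $f$ is $\mathcal C^2$ and semi-algebraic. Then, for almost every $(x^0,x^1)$, the iterates are unbounded or converge to a critical point outside $\chi_f^*$.

The iterates are bounded for every $(x^0,x^1)$ if $f$ is coercive, is weakly convex on $\R^N$, and satisfies
\begin{equation}\label{growth}
\|g\|^2\le C(1+f(x)-\inf f)\qquad(x\in\R^N,\ g\in\partial f(x)).
\end{equation}
\end{theorem}

Condition \eqref{growth} holds for coercive functions that are Lipschitz or have a Lipschitz gradient. So every semi-algebraic function allowed in \cite{sun} satisfies all hypotheses of Theorem \ref{conv}. For nonsmooth regular functions, the hypothesis on the critical points holds generically.

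\begin{theorem}\label{generic}
Let Assumption \ref{ass} hold, and let $f$ be semi-algebraic and Clarke regular. For almost every $u\in\R^N$, the function $f_u=f-\ip u\cdot$ has the following property. For almost every $(x^0,x^1)$, the HBGD iterates for $f_u$ are unbounded or converge to a strict local minimizer $x^*$ of $f_u$. In the latter case, for every $\lambda<\frac23(\alpha-1)$,
$$f_u(x^k)-f_u(x^*)=O(k^{-\lambda}),\qquad\|x^k-x^*\|=O(k^{-3\lambda/4}).$$
\end{theorem}

For weakly convex $f$ and $\alpha=\frac52$, the values converge at the rate $O(k^{-1+\epsilon})$ for every $\epsilon>0$. For robust phase retrieval with vectors $a_i$ spanning $\R^N$, every $f_u$ meets the boundedness conditions of Theorem \ref{conv}. The unbounded alternative then does not occur.

\begin{proposition}\label{sharp}
Let $N=4$.
\begin{enumerate}
\item There is a coercive Lipschitz semi-algebraic $f$, not Clarke regular, for which the conclusion of Theorem \ref{generic} fails for all $u$ in a nonempty open set.
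\item There is a coercive semi-algebraic $\mathcal C^2$ function with bounded Hessian for which it fails at $u=0$.
\end{enumerate}
\end{proposition}

\section{Proofs}
The constants $c,C$ may change from line to line. In statements about a single run, they and the $O$ and $o$ terms may depend on that run.

\subsection{Volume and Energy}
Put $b=\alpha-1$, $h_k=\sqrt{\gamma_k}$, $v^k=(x^{k+1}-x^k)/h_{k+1}$ and $z^k=(x^k,v^k)$. The map $(x^0,x^1)\mapsto z^0$ is linear and invertible, and \eqref{hb} becomes
\begin{equation}\label{phase}
x^k=x^{k-1}+h_kv^{k-1},\qquad v^k=m_kv^{k-1}-h_k'g^k,
\end{equation}
with $m_k=\beta_kh_k/h_{k+1}$ and $h_k'=h_k^2/h_{k+1}$. Let $a_k=b/(kh_k)$ and $B_k=m_1\cdots m_k$. Since $h_k/h_{k+1}=1+(1+o(1))/k$, we have
\begin{equation}\label{asym}
\begin{gathered}
h_k=k^{-1+o(1)},\qquad kh_k\to\infty,\qquad h_k'=h_k+O(h_k^2),\\
m_k=1-\frac{b+o(1)}k,\qquad B_k=k^{-b+o(1)},\\
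a_k\to0,\qquad a_k-a_{k-1}=o(1/k).
\end{gathered}
\end{equation}

Call a nonnegative sequence $e_k$ \emph{negligible} if $\sum k^\lambda e_k<\infty$ for every $\lambda<2b/3$. Since $2b/3\le1$, the sequence $h_k^2$ is negligible. Below, $e_k$ denotes a negligible sequence, not always the same one. Call a run \emph{good} if $(x^k)$ is bounded and
$$\delta_k=\max\{0,\ f(x^k)-f(x^{k-1})-\ip{g^k}{x^k-x^{k-1}}\}$$
is negligible.

Under Assumption \ref{ass} there is a Borel null set $Z$ outside which $\partial f=\{\nabla f\}$. Let $F_k$ be the map $z^0\mapsto z^k$ obtained from \eqref{phase} by using $\nabla f$ outside $Z$ and $0$ on $Z$.

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(a)] $\mu(F_k^{-1}(A))=B_k^{-N}\mu(A)$ for every Borel set $A$. For almost every $z^0$, no iterate lies in $Z$, so $z^k=F_k(z^0)$ for every choice of subgradients.
\item[(b)] If $(x^k)$ is bounded, so is $(v^k)$. If $(x^k)$ converges, then $v^k\to0$.
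\item[(c)] For almost every $z^0$, the run is unbounded or good.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) One step is the shear $(x,v)\mapsto(x+h_kv,v)$ followed by $(x,v)\mapsto(x,m_kv-h_k'g(x))$, with $g$ Borel. Both maps are Borel bijections with Borel inverses. By Fubini's theorem they multiply measure by $1$ and $m_k^N$. For the second claim take $A=Z\times\R^N$.

(b) The $g^k$ are bounded. Fix $\tau\in(0,1]$. For large $k$ choose $k'$ with $\tau\le\sum_{j=k+1}^{k'}h_j\le2\tau$. Since $0\le1-m_j=o(h_j)$ for large $j$, for $k\le j<k'$ we have $\|v^j-s_jv^k\|\le C\tau$ with scalars $s_j\in[\frac12,1]$. Summing $h_{j+1}v^j$ gives
$$\|v^k\|\le2\|x^{k'}-x^k\|/\tau+C\tau,$$
with $C$ independent of $\tau$. Both claims follow.

(c) In case (i), weak convexity and (b) give $\delta_k\le\frac\rho2h_k^2\|v^{k-1}\|^2=O(h_k^2)$.

In case (ii), fix $R$. Let $\phi$ be the restriction of $f$ to a chord of the ball of radius $R+1$, parametrized by arc length. The derivative $\phi'$ is bounded and has a bounded number of intervals of monotonicity, uniformly in the chord. Its total variation is therefore uniformly bounded. Hence $\int|\phi(s)-\phi(s-t)-t\phi'(s)|\,ds\le Ct^2$, where $s$ and $s-t$ range over the chord. Integrating over parallel chords and then over $v$ gives, for small $h$,
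$$\iint_{\|x\|,\|v\|\le R}|f(x)-f(x-hv)-h\ip{\nabla f(x)}v|\,dx\,dv\le Ch^2.$$
Let $\Omega_R$ be the set of $z^0$ with $\|F_j(z^0)\|\le R$ for all $j$. The map $z^0\mapsto(x^k,v^{k-1})$ multiplies measure by $B_{k-1}^N$. Thus, for large $k$,
$$\int_{\Omega_R}k^\lambda\delta_k\,dz^0\le Ck^\lambda h_k^2B_{k-1}^{-N}=k^{\lambda+bN-2+o(1)}.$$
This is summable because $\lambda+bN<b(N+1)\le1$. Now let $R\to\infty$ and $\lambda\uparrow2b/3$ along sequences, and use (b).
\end{proof}

\begin{lemma}\label{lyap}
Consider a good run whose tail lies in a closed ball, and a $\mathcal C^1$ vector field $W$ on a neighborhood of that ball. Put
$$V_k=f(x^k)+\tfrac12\|v^k\|^2+a_k\ip{W(x^k)}{v^k}.$$
Then, with $W$ and its derivative $W'$ evaluated at $x^k$,
\begin{align*}
V_k-V_{k-1}\le{}&-\frac bk\Big(\|v^k\|^2-\ip{W'v^k}{v^k}+\ip W{g^k}\Big)\\
&+o(1/k)\big(\|v^k\|^2+\|W\|^2\big)+e_k.
\end{align*}
\end{lemma}

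\begin{proof}
By \eqref{phase} and \eqref{asym},
\begin{align*}
f(x^k)-f(x^{k-1})&\le h_k\ip{g^k}{v^{k-1}}+\delta_k,\\
\tfrac12\|v^k\|^2-\tfrac12\|v^{k-1}\|^2&=-\tfrac{b+o(1)}k\|v^{k-1}\|^2-h_k\ip{g^k}{v^{k-1}}+O(h_k^2).
\end{align*}
The increment of the cross term is the sum of
\begin{align*}
a_k\ip{W(x^k)}{v^k-v^{k-1}}&=-\tfrac bk\ip W{g^k}+o(\tfrac1k)\|W\|\|v^{k-1}\|+O(h_k^2),\\
a_k\ip{W(x^k)-W(x^{k-1})}{v^{k-1}}&=\tfrac bk\ip{W'v^{k-1}}{v^{k-1}}+o(\tfrac1k)\|v^{k-1}\|^2,
\end{align*}
and $(a_k-a_{k-1})\ip{W(x^{k-1})}{v^{k-1}}$. Add all these terms. Since $z^k-z^{k-1}=O(h_k)$, replacing $z^{k-1}$ by $z^k$ in a term with a factor $O(1/k)$ costs $O(h_k^2)$.
\end{proof}

\subsection{Rates at a Nondegenerate Critical Point}
Fix a nondegenerate critical point $x^*$. Let $P=P_{x^*}$, $|H|=(H^2)^{1/2}$ and $J=H|H|^{-1}$. For $x$ near $x^*$ put $y=\pi(x)$, $r=\|x-y\|$ and
\begin{gather*}
\eta(x)=P(y-x^*),\qquad U(x)=f(x)-f(y)+\tfrac12\ip{|H|\eta}\eta,\\
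W(x)=\tfrac23(x-y)+\tfrac13P_yJ\eta.
\end{gather*}
The maps $\eta$ and $W$ are $\mathcal C^2$. By (A1), $U$ is bounded above and below by positive multiples of $r+\|\eta\|^2$. Taylor's formula on $M$ and (A3) give, for $g\in\partial f(x)$,
$$f(y)-f(x^*)=\tfrac12\ip{H\eta}\eta+O(\|\eta\|^3),\qquad P_yg=H\eta+O(U).$$
In particular $\ip{P_yJ\eta}g=\ip{|H|\eta}\eta+o(U)$. Also $W'(x^*)=\frac23(I-P)+\frac13JP$. Together with (A2), these facts give, as $x\to x^*$,
\begin{equation}\label{local}
\begin{aligned}
\ip Wg&\ge(\tfrac23-o(1))U,&\|W'\|&\le\tfrac23+o(1),\\
|f(x)-f(x^*)|&\le(1+o(1))U,&\|W\|^2&\le CU.
\end{aligned}
\end{equation}
The first inequality shows that $x^*$ is an isolated critical point.

Since $\pi$ is constant along normal fibers, $\eta'(x)=\eta'(x)P_y$. Moreover $\eta'(x)=P+O(r+\|\eta\|)$. Therefore
\begin{equation}\label{force}
\eta'(x)g=H\eta(x)+O(U(x)).
\end{equation}

Write $\eta_k=\eta(x^k)$ and $p_k=\eta'(x^k)v^k$. Superscripts $\pm$ denote components in the positive and negative spectral subspaces of $H$.

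\begin{lemma}\label{rates}
If a good run converges to $x^*$, then for every $\lambda\in(0,2b/3)$,
\begin{gather*}
U(x^k)+\|v^k\|^2=O(k^{-\lambda}),\\
\|\eta_k^+\|+\|p_k^+\|=O(k^{-3\lambda/4}),\qquad\|\eta_k^-\|+\|p_k^-\|=O(k^{-\lambda}).
\end{gather*}
\end{lemma}

\begin{proof}
Assume $f(x^*)=0$, and put $D_k=U(x^k)+\frac12\|v^k\|^2$. By Lemma \ref{basic}(b), $D_k\to0$.

\textbf{Part 1: the energy.} Lemma \ref{lyap} and \eqref{local} give
$$V_k\le V_{k-1}-\big(\tfrac{2b}3-o(1)\big)\frac{D_k}k+e_k,\qquad|V_k|\le(1+o(1))D_k.$$
By Lemma \ref{seq}, $V_k=O(k^{-\lambda})$ and $\sum k^{\lambda-1}D_k<\infty$ for every $\lambda\in(0,2b/3)$. Since $h_k=k^{-1+o(1)}$, the sequence $h_kD_k$ is negligible.

We have $\eta'(x^k)v^{k-1}=p_{k-1}+O(h_k\|v^{k-1}\|^2)$. So \eqref{phase} and \eqref{force} yield
\begin{align*}
\eta_k&=\eta_{k-1}+h_kp_{k-1}+O(h_k^2),\\
p_k&=m_kp_{k-1}-h_kH\eta_{k-1}+O(h_kD_k+h_k^2).
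\end{align*}
Let $\xi_k,\zeta_k$ be the components of $\eta_k,p_k$ along a unit eigenvector of $H$ with eigenvalue $\nu$. Then
\begin{equation}\label{lin}
\begin{pmatrix}\xi_k\\\zeta_k\end{pmatrix}
=A_k\begin{pmatrix}\xi_{k-1}\\\zeta_{k-1}\end{pmatrix}+O(e_k),\qquad
A_k=\begin{pmatrix}1&h_k\\-\nu h_k&m_k\end{pmatrix}.
\end{equation}

\textbf{Part 2: $\nu>0$.} The forms $Q_k(\xi,\zeta)=\nu\xi^2+\zeta^2+a_k\xi\zeta$ are uniformly positive definite for large $k$. Using $a_kh_k=b/k$, $h_k^2=o(1/k)$ and \eqref{asym}, we find, uniformly in $w=(\xi,\zeta)$,
\begin{align*}
Q_k(A_kw)&=Q_{k-1}(w)-\tfrac{2b}k\zeta^2+\tfrac bk(\zeta^2-\nu\xi^2)+o(\tfrac1k)\|w\|^2\\
&=\Big(1-\frac{b+o(1)}k\Big)Q_{k-1}(w).
\end{align*}
Hence $n_k=Q_k(\xi_k,\zeta_k)^{1/2}$ satisfies $n_k\le(1-\frac{b/2-o(1)}k)n_{k-1}+e_k$. Take $\sigma=3\lambda/4<b/2$. For large $k$ we get $k^\sigma n_k\le(k-1)^\sigma n_{k-1}+k^\sigma e_k$, so $n_k=O(k^{-\sigma})$.

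\textbf{Part 3: $\nu=-\omega^2$ with $\omega>0$.} Put
$$w_k^\pm=\zeta_k\pm\omega\xi_k,\qquad R_k=|w_k^+|+|w_k^-|,\qquad S_k=|w_k^-|-|w_k^+|.$$
All these tend to $0$. Since $1-m_k=o(h_k)$, \eqref{lin} gives
$$w_k^\pm=(1\pm\omega h_k)w_{k-1}^\pm+o(h_k)R_{k-1}+O(e_k).$$
Replacing $h_kR_{k-1}$ by $h_kR_k$ makes a negligible error. Thus, for large $k$,
$$S_k\le S_{k-1}-\tfrac\omega2h_kR_k+e_k,\qquad|R_k-R_{k-1}|\le Ch_kR_k+e_k.$$
Apply Lemma \ref{seq} to the sequences $S_k$ and $kh_kR_k$. Any $K>0$ is allowed, because $S_k\le R_k$ and $kh_k\to\infty$. We obtain $\sum k^\lambda h_kR_k<\infty$, and so
$$R_k\le\sum_{j>k}|R_j-R_{j-1}|=O(k^{-\lambda}).$$

\textbf{Part 4: the first bound.} By the definitions and \eqref{local}, $D_k=V_k+O(\|\eta_k\|^2)+o(D_k)$. Parts 1--3 now give $D_k=O(k^{-\lambda})$.
\end{proof}

\subsection{Proof of Theorem \ref{avoid}}
\textbf{Part 1: nondegenerate saddles.} These are isolated critical points, so there are countably many. Fix one, $x^*$, of index $i\ge1$. Choose $\lambda<2b/3$ so close to $2b/3$ that
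\begin{equation}\label{gap}
\tfrac32\lambda N+\tfrac12\lambda i>bN.
\end{equation}
The map $x\mapsto\eta(x)+(I-P)(x-\pi(x))$ has derivative $I$ at $x^*$. The linear map $v\mapsto\eta'(x)v+(I-P)v$ equals $I$ at $x=x^*$. Choose a neighborhood $O$ of $x^*$ on which the first map is a diffeomorphism and both have Jacobian determinant at least $\frac12$.

For integers $j,k\ge1$, let $K_{j,k}$ be the set of $(x,v)\in O\times\R^N$ such that, with $p=\eta'(x)v$,
\begin{gather*}
\|x-\pi(x)\|\le jk^{-\lambda},\qquad\|v\|\le jk^{-\lambda/2},\\
\|\eta^+\|+\|p^+\|\le jk^{-3\lambda/4},\qquad\|\eta^-\|+\|p^-\|\le jk^{-\lambda}.
\end{gather*}
Change variables by the two maps above, first in $v$ and then in $x$. Each normal direction and each positive direction contributes a factor $O(k^{-3\lambda/2})$ to the volume. Each negative direction contributes $O(k^{-2\lambda})$. Hence
$$\mu(K_{j,k})\le C_jk^{-\frac32\lambda N-\frac12\lambda i}.$$
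By Lemma \ref{basic}(a), \eqref{asym} and \eqref{gap},
$$\mu(F_k^{-1}(K_{j,k}))=B_k^{-N}\mu(K_{j,k})\to0\qquad(k\to\infty).$$
So $\bigcup_j\bigcap_{k\ge j}F_k^{-1}(K_{j,k})$ is null. By Lemmas \ref{basic} and \ref{rates}, it contains almost every $z^0$ whose run converges to $x^*$.

\textbf{Part 2: smooth saddles.} Here we adapt the usual cone argument behind the stable manifold theorem. Let $f$ be $\mathcal C^2$ near $x^*$ with $\lambda_{\min}(\nabla^2f(x^*))<0$, and put
$$A=\begin{pmatrix}0&I\\-\nabla^2f(x^*)&0\end{pmatrix}.$$
Its eigenvalues are real or purely imaginary, and at least one is positive. Let $\omega$ be the smallest positive one, let $d$ be an eigenvector for it, and put $\tilde A=A-\frac\omega2I$. Then $\tilde A$ has no eigenvalue on the imaginary axis. Solving Lyapunov equations on its stable and unstable subspaces gives a symmetric $S$ with $S\tilde A+\tilde A^\top S\succeq I$. The form $Q(z)=\ip{Sz}z$ satisfies $\omega Q(d)\ge\|d\|^2>0$.

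Take a small closed ball around $x^*$ and a large $k_0$. Consider two runs that stay in the ball from time $k_0$ on. Their difference obeys
$$\Delta^k=(I+h_kA+h_kE_k)\Delta^{k-1},\qquad k>k_0,$$
where $\sup\|E_k\|$ can be made arbitrarily small by the choice of the ball and $k_0$. Thus $Q(\Delta^k)\ge(1+\omega h_k)Q(\Delta^{k-1})$. The $\Delta^k$ are bounded by Lemma \ref{basic}(b), and $\sum h_k=\infty$. Hence $Q(\Delta^{k_0})\le0$.

The states $z^{k_0}$ of such runs therefore form a closed set that meets each line parallel to $d$ at most once. This set is null, and so is its preimage under $F_{k_0}$. The interiors of countably many such balls cover all smooth strict saddles. A union over these balls and over $k_0$ finishes the proof. \qed

\subsection{Proof of Theorem \ref{conv}}
\textbf{Part 1: convergence.} By Lemma \ref{basic}(c) and Theorem \ref{avoid}, it suffices to show that every good run converges to a critical point. Let $X$ be a closed ball containing the run.

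Near each $\bar x\in X$ there are a $\mathcal C^1$ field $\bar W$ and a continuous function $\bar U\ge0$, vanishing only at critical points, such that for some $\theta\in(1,2)$ and all $g\in\partial f(x)$,
$$\ip{\bar W}g\ge\bar U,\qquad\|\bar W\|^2\le C\bar U,\qquad|f-f(\bar x)|^\theta\le C\bar U.$$
They are chosen as follows.
\begin{itemize}
\item If $\bar x$ is not critical, take $\bar U=1$ and a constant field. Such a field exists by separation and the upper semicontinuity of $\partial f$.
\item If $\bar x$ is nondegenerate, take $2W$ and $U$ from \eqref{local}.
\item Otherwise take $\nabla f$ and $\|\nabla f\|^2$, and use the {\L}ojasiewicz inequality.
\end{itemize}

Cover $X$ by finitely many such neighborhoods, and let $\theta$ be the largest exponent. With a subordinate smooth partition of unity $(\rho_i)$, put $W=\epsilon\sum\rho_i\bar W_i$ and $\psi=\epsilon\sum\rho_i\bar U_i$. For small $\epsilon>0$ we have on $X$
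$$\|W'\|\le\tfrac12,\qquad\ip Wg\ge\psi,\qquad\|W\|^2\le C\psi.$$
If $\hat x\in X$ and $\psi(\hat x)=0$, then some $i$ has $\rho_i(\hat x)>0$ and $\bar U_i(\hat x)=0$. Hence $\hat x$ is critical, and
\begin{equation}\label{kl}
|f-f(\hat x)|^\theta\le C\psi\quad\text{near }\hat x.
\end{equation}

Put $D_k=\|v^k\|^2+\psi(x^k)$. Lemma \ref{lyap} gives $V_k\le V_{k-1}-cD_k/k+e_k$ for large $k$. Since $V_k$ is bounded, it has a limit $V_\infty$, and $\sum D_k/k<\infty$.

We claim that $|V_k-V_\infty|^\theta\le CD_k$ for large $k$. If not, there is a subsequence along which $D_k/|V_k-V_\infty|^\theta\to0$ and $x^k\to\hat x$. Along it $D_k\to0$, so $\psi(\hat x)=0$ and $V_\infty=f(\hat x)$. Then $|V_k-V_\infty|\le|f(x^k)-f(\hat x)|+CD_k$, and \eqref{kl} gives a contradiction.

Fix $\lambda\in(0,2b/3)$ and put $Y_k=V_k-V_\infty+\sum_{j>k}e_j+k^{-\lambda}$. For large $k$, the sequence $Y_k$ decreases strictly to $0$, and
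\begin{equation}\label{Y}
Y_{k-1}-Y_k\ge\frac{c(D_k+k^{-\lambda})}k\ge\frac{c'Y_k^\theta}k.
\end{equation}
This implies $Y_k^{1-\theta}-Y_{k-1}^{1-\theta}\ge c/k$. Indeed, if $Y_{k-1}\le2Y_k$ we use the mean value theorem, and otherwise the difference is at least $(2^{\theta-1}-1)Y_{k-1}^{1-\theta}$. Hence $Y_k=O((\log k)^{-1/(\theta-1)})$.

Let $I_n=\{k:2^n\le\log k<2^{n+1}\}$. By the Cauchy--Schwarz inequality, \eqref{sched} and \eqref{Y},
$$\sum_{k\in I_n}\|x^{k+1}-x^k\|\le\Big(\sum_{I_n}kh_{k+1}^2\Big)^{1/2}\Big(\sum_{I_n}\frac{D_k}k\Big)^{1/2}\le C\big(n2^n\,2^{-n/(\theta-1)}\big)^{1/2}.$$
The right side is summable because $\theta<2$. So $(x^k)$ converges. Since $\liminf D_k=0$, the limit is a zero of $\psi$ and hence critical.

\textbf{Part 2: boundedness.} Put $\mathcal E_k=1+f(x^k)-\inf f+\frac12\|v^k\|^2$. For large $k$ we have $m_k\le1$ and $m_kh_k'=h_k+O(h_k^2)$. Weak convexity, \eqref{phase} and \eqref{growth} then give
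$$\mathcal E_k-\mathcal E_{k-1}\le Ch_k^2(\|v^{k-1}\|^2+\|g^k\|^2)\le Ch_k^2(\mathcal E_{k-1}+\mathcal E_k).$$
Since $\sum h_k^2<\infty$, the sequence $\mathcal E_k$ is bounded. By coercivity, so is $(x^k)$. \qed

\subsection{Proof of Theorem \ref{generic}}
We show that, for almost every $u$, all critical points of $f_u$ are nondegenerate. Theorem \ref{conv} then gives convergence to a point of index $0$, and Lemma \ref{rates} with \eqref{local} gives the rates. This genericity statement is essentially contained in \cite{dil,ddj,bhs}. We include a proof to obtain exactly Definition \ref{nondeg}.

Fix a stratum $M$ from Lemma \ref{strat}. The inequality of that lemma is unchanged when $f$ is replaced by $f_u$, so (A3) holds. The set
$$\Gamma=\{(y,u):y\in M,\ P_yu=\nabla_Mf(y)\}$$
is a semi-algebraic $\mathcal C^2$ manifold of dimension $N$. Taking $x=y$ in Lemma \ref{strat} shows that it contains $G=\{(y,u):y\in M,\ u\in\partial f(y)\}$.

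The points of $G$ that are not interior to $G$ in $\Gamma$ form a semi-algebraic set of dimension less than $N$. Discard its image under $(y,u)\mapsto u$. Discard also the critical values of this projection on $\Gamma$, which form a null set by Sard's theorem. Do this for each of the finitely many strata.

Let $u$ be a remaining vector, and let $x^*\in M$ be critical for $f_u$. Then $\nabla_Mf_u(x^*)=0$. The tangent space of $\Gamma$ at $(x^*,u)$ is $\{(\xi,w):H\xi=P_{x^*}w\}$. Its projection onto $w$ is bijective, so $H$ is invertible. If $M$ is open, (A1) and (A2) are trivial. Assume from now on that it is not.

\textbf{Proof of (A1).} Since $(x^*,u)$ is interior to $G$, the set $\partial f_u(x^*)$ contains a ball around $0$ in the normal space. Clarke regularity and Lipschitz continuity give $f_u(x^*+d)-f_u(x^*)\ge c\|d\|$ for small normal vectors $d$.

Use tubular coordinates $x=y+E(y)n$, where the columns of $E(y)$ form a semi-algebraic $\mathcal C^2$ orthonormal frame of the normal space. Put $\varphi(y,n)=f_u(x)-f_u(y)$. When $x$ lies in an open stratum, (A3) and the chain rule give
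\begin{equation}\label{dy}
\|\nabla_y\varphi(y,n)\|\le C\|n\|.
\end{equation}
The open strata have full measure and $\varphi$ is Lipschitz. Hence $|\varphi(y,n)-\varphi(x^*,n)|\le C\|y-x^*\|\|n\|$, and (A1) follows.

\textbf{Proof of (A2).} On the open strata, $\ip{\nabla f_u(x)}{x-y}=\ip{\nabla_n\varphi}n$. Suppose that, for some $\epsilon>0$, the inequality $|\ip{\nabla_n\varphi}n-\varphi|\ge\epsilon\|n\|$ holds at points of open strata arbitrarily close to $x^*$. Curve selection gives a semi-algebraic curve $(y(t),n(t))\to(x^*,0)$ of such points, which we parametrize by $t=\|n(t)\|$.

By semi-algebraic monotonicity, as $t\downarrow0$ the vectors $n(t)/t$ and $n'(t)$ have a common limit $d$, the gradient $\nabla_n\varphi$ has a limit $q$, and $ty'(t)\to0$. By \eqref{dy}, $\frac d{dt}\varphi(y(t),n(t))\to\ip qd$. Thus $\varphi/t$ and $\ip{\nabla_n\varphi}n/t$ both tend to $\ip qd$, a contradiction. So (A2) holds on the open strata. It extends to all Clarke subgradients by taking limits and convex hulls. \qed

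\subsection{Proof of Proposition \ref{sharp}}\label{sec:sharp}
For the first claim take
$$f_0(x)=\|x\|,\qquad f(x)=\max\big\{\|x\|-1,\ \min\{\|x\|,\,3\|x\|-4|x_4|\}\big\},$$
with $u$ near $(0,0,\frac12,0)$. For the second take $u=0$ and
$$f_0(x)=\frac{\|x\|^4}{1+\|x\|^2},\qquad f(x)=f_0(x)-\frac{\max\{0,4x_4^2-\|x\|^2\}^3}{\|x\|^2(1+\|x\|^2)^2},\qquad f(0)=0.$$
In both cases $f=f_0$ on the open cone $\mathcal K=\{|x_4|<\|x\|/2\}$. Also $f_u<0$ at small nonzero points of the $x_4$-axis, so $0$ is not a local minimizer of $f_u$.

Take $x^0$ near $(1,0,0,0)$ and $x^1$ near $(0,1,0,0)$. Then the span of $x^0,x^1,u$ lies in $\mathcal K\cup\{0\}$. The function $f_0-\ip u\cdot$ satisfies all hypotheses of Theorem \ref{conv}, and $0$ is its only critical point. Hence almost every run for it converges to $0$, and by Lemma \ref{basic}(a) it never hits $0$. Since $f_0$ is radial, such a run stays in the span of $x^0,x^1,u$. It therefore stays in $\mathcal K$ and is also the run for $f_u$. \qed

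\medskip
The second example works in the same way for constant parameters with $\gamma<2(1-\beta)/L$. Thus ``local minimizer'' in \cite[Theorem 1]{sun} should be read as ``critical point that is not a strict saddle''.

\section{Conclusion}
Random initialization and momentum suffice for a subgradient method to reach local minimizers of generic Clarke regular semi-algebraic functions, provided its iterates stay bounded. The proof compares the exact volume contraction of the heavy-ball iteration with the room available near a saddle.

The results have limits. At nonsmooth saddles we need an invertible Hessian along the active manifold, which the noisy methods of \cite{ddj,bhs} do not need. Our convergence theorem does not cover degenerate isolated critical points of functions that are not semi-algebraic. Finally, we do not treat the proximal heavy-ball method, because the proximal map of a nonsmooth function can collapse volume.

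\end{document}
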